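# A worst-case study of Stein's covariance estimator

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stein's covariance estimator divides each sample eigenvalue by a quantity that can be unbounded or negative, and then repairs the result with an isotonizing algorithm. We ask how extreme the repaired estimator can be, and for which sample. For every dimension $p$, sample size $n\ge p$ and nonsingular sample, we show that the estimator returns exactly the identity when applied to data that it has itself whitened, and that the whitened spectrum is majorized by the zeros of a Laguerre polynomial. This gives sharp bounds on its departure from the sample covariance matrix. The same zeros maximize the excess of its unbiased estimator of risk over that of the maximum likelihood estimator, exactly when $n\le p+1$ or $n\ge 56p$, and to within a factor of four otherwise.

*Some key words:* Covariance estimation; Isotonic regression; Laguerre polynomial; Majorization; Unbiased estimator of risk.

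## 1. INTRODUCTION

Most multivariate procedures need an estimate of a covariance matrix. When the dimension $p$ is an appreciable fraction of the sample size $n$, the maximum likelihood estimate serves them badly, because its eigenvalues are too dispersed. Stein (1975, 1986) kept the sample eigenvectors and chose new eigenvalues by approximately minimizing an unbiased estimator of risk. His formula has poles and can return negative or disordered values, so it is followed by an isotonizing algorithm. The combination does very well in simulations (Lin & Perlman, 1985; Naul et al., 2016). Haff (1991) treated the order constraint variationally, Sheena & Takemura (1992) showed that invariant estimators which violate it are inadmissible, and Ledoit & Wolf (2018) related the uncorrected formula to asymptotically optimal shrinkage.

Rajaratnam & Vincenzi (2016) examined the unbiased estimator of risk as a function of the sample eigenvalues. For arbitrary $p$ they evaluated it at infinitely separated eigenvalues and at equal eigenvalues, and they showed that without isotonization it is unbounded. Between these two spectra they found a regime, established for $p=2$ and computed for $p=3,4$, in which it exceeds its value for the maximum likelihood estimator and the algorithm does not intervene. This suggests a question that appears not to have been considered. Once the estimator is isotonized, how extreme can it be, and which sample is the worst?

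We identify one spectrum, the zeros of the Laguerre polynomial $L_p^{(n-p)}$, that is extremal in several senses. For all $n\ge p$ it is the spectrum that is shrunk most, in the order of majorization. This follows from an exact identity: Stein's estimator finds no structure in data that it has whitened. As $p\to\infty$, the same spectrum determines how close two sample eigenvalues can be without being pooled and, for $n>p$, how much the estimator can amplify a perturbation. Finally, it maximizes the unbiased estimator of risk when $n\le p+1$ or $n\ge56p$. For the remaining sample sizes we determine the largest excess over the maximum likelihood estimator only to within a factor of four.

The equilibrium property of Laguerre zeros goes back to Stieltjes (Szegő, 1975, § 6.7). Two of our inequalities extend to arbitrary spectra facts known for those zeros: a spacing bound (Deaño et al., 2004) and a sum rule (Ahmed et al., 1979). The sums in Stein's formula are also the scores of finite free information theory, in which Hermite zeros are extremal (Garza-Vargas et al., 2026); that theory concerns derivatives and convolutions of polynomials and involves no pooling. The idea that a one-sided bound on the slope of a score forces a comparison with an equilibrium law is familiar from Caffarelli (2000). In statistics, Tyler & Yi (2020) used Marčenko–Pastur quantiles, which approximate the scaled Laguerre zeros, as fixed weights for shrinking eigenvalues.

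## 2. PRELIMINARIES

Throughout, $n\ge p>1$ and $a=n-p$. Suppose that $S=\sum_{i=1}^nX_iX_i^{\mathrm T}$ is nonsingular, and write $S=H\operatorname{diag}(l)H^{\mathrm T}$ with $H$ orthogonal and $l\in\mathscr D_p=\{l_1\ge\dots\ge l_p>0\}$. Our results are deterministic; the model $X_i\sim N_p(0,\Sigma)$ is needed only to interpret them. For distinct eigenvalues let

$$\alpha_j(l)=a+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}=n+\sum_{i\ne j}t_{ji},\qquad t_{ji}=\frac{l_j+l_i}{l_j-l_i}.$$

Stein's raw eigenvalue estimates are $l_j/\alpha_j$. The isotonizing algorithm (Lin & Perlman, 1985) groups the indices into consecutive blocks $B$ and sets

$$\hat\varphi_j(l)=\sum_{i\in B}l_i\Big/\sum_{i\in B}\alpha_i\qquad(j\in B).\tag{1}$$

Starting from singletons, it first merges any block whose denominator is not positive with the preceding block, and then merges adjacent blocks whose estimates are strictly out of order. Stein's isotonized estimator is $\hat\Sigma(S)=H\operatorname{diag}(\hat\varphi)H^{\mathrm T}$.

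Like other pooling algorithms (Barlow et al., 1972), this one computes a convex minorant. For $k=0,\dots,p$ put $s_k=l_1+\dots+l_k$ and

$$A_k(l)=k(a+k)+2\sum_{j\le k<i}\frac{l_j}{l_j-l_i},$$

with $A_k=\infty$ if $l_k=l_{k+1}$. Then $A_0=0$ and $A_p=np$, and $A_k=\alpha_1+\dots+\alpha_k$ for distinct eigenvalues. All proofs are in the Appendix.

**LEMMA 1.** *For distinct eigenvalues, $1/\hat\varphi_j$ is the slope on $[s_{j-1},s_j]$ of the greatest convex minorant of the points $(s_k,A_k)$. This rule extends $\hat\varphi_j$ to a positive, locally Lipschitz function on $\mathscr D_p$.*

We use this extension when there are ties; tied eigenvalues then receive equal estimates. Our main objects are the divisors

$$u_j=l_j/\hat\varphi_j\qquad(j=1,\dots,p),$$

which are the eigenvalues of $\hat\Sigma^{-1}S$. For the maximum likelihood estimator every divisor is $n$. By Lemma 1,

$$\sum_{j=1}^pu_j=np,\qquad \rho_k=A_k-(u_1+\dots+u_k)\ge0,\tag{2}$$

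and $\rho_k=0$ whenever $k$ ends a block or $\hat\varphi_k>\hat\varphi_{k+1}$. The $u_j$ need not be monotone, and we write $v_1\ge\dots\ge v_p$ for their ordered values.

Let $\xi_1>\dots>\xi_p>0$ be the zeros of $L_p^{(a)}(z)$, a multiple of $\sum_{k=0}^p\binom pk(-z)^k/(a+k)!$. The following facts are classical.

**LEMMA 2.** *For each $j$, $\alpha_j(\xi)=\xi_j$ and $(\sqrt n-\sqrt p)^2\le\xi_j\le(\sqrt n+\sqrt p)^2$. Moreover,*

$$\prod_j\xi_j=\frac{n!}{a!},\qquad\sum_j\frac1{\xi_j}=\frac p{a+1},\qquad\sum_j\frac1{\xi_j^2}=\frac{p(n+1)}{(a+1)^2(a+2)}.$$

At $l=\xi$ every raw estimate equals 1. The algorithm therefore pools nothing, although all $2^{p-1}$ ways of pooling would give the same answer.

## 3. THE WHITENED SAMPLE

### 3·1. *The cases of $p=2$ and $p=3$*

For $p=2$ write $t=t_{12}$. The raw divisors are $n\pm t$, and the algorithm is invoked when $t>\sqrt n$, in which case the divisors become $n\pm n/t$. Thus they always equal $n\pm\min(t,n/t)$. They are furthest apart at $t=\sqrt n$, where they are the Laguerre zeros $n\pm\sqrt n$. If the divisors are treated as a new pair of sample eigenvalues, the new value of $t$ is $n/\min(t,n/t)\ge\sqrt n$, so both new estimates equal 1.

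For $p=3$ the numbers $\xi_j-n$ are the roots of $z^3-3nz-2n$. The ratios $(\xi_2/\xi_1,\xi_3/\xi_2)$ are about (0·36, 0·18) for $n=3$ and (0·69, 0·65) for $n=20$. At this point the four forms of the estimator mapped in Fig. 5 of Rajaratnam & Vincenzi (2016) coincide.

### 3·2. *The case of arbitrary $p$*

Both features of the bivariate case persist in every dimension.

**THEOREM 1.** *Let $n\ge p>1$, let $S$ be positive definite, and let $G$ be any $p\times p$ matrix with $G\hat\Sigma(S)G^{\mathrm T}=I_p$. Then*

$$\hat\Sigma(GSG^{\mathrm T})=I_p.$$

The whitened matrix $GSG^{\mathrm T}$ is not in general spherical; for widely separated $l_j$ its eigenvalues approach $n+p+1-2j$. Nevertheless Stein's estimator attributes all of the remaining dispersion to noise. Hence an attempt to refine the estimate by whitening, estimating again and transforming back reproduces it exactly.

**THEOREM 2.** *For $n\ge p>1$ and every $l\in\mathscr D_p$,*

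$$v_1+\dots+v_k\le\xi_1+\dots+\xi_k\qquad(k=1,\dots,p-1).$$

*These are all equalities if $l$ is a multiple of $\xi$, and all strict otherwise. Consequently $\sum_jh(u_j)\le\sum_jh(\xi_j)$ for every convex $h$ on $[\xi_p,\xi_1]$; for strictly convex $h$, equality holds only at multiples of $\xi$.*

Write $\preceq$ for the positive-semidefinite order.

**COROLLARY 1.** *For $n\ge p>1$ and every positive-definite $S$,*

$$\frac S{\xi_1}\preceq\hat\Sigma\preceq\frac S{\xi_p},\qquad\det\hat\Sigma\le\frac{(n-p)!}{n!}\det S,\qquad\operatorname{tr}(\hat\Sigma S^{-1})\le\frac p{n-p+1}.$$

*None of the constants can be improved.*

The first bound transfers any relative error bound for the sample covariance matrix to Stein's estimator. If $\delta=(p/n)^{1/2}<1$ and $(1-\epsilon)\Sigma\preceq S/n\preceq(1+\epsilon)\Sigma$, then

$$\frac{1-\epsilon}{(1+\delta)^2}\,\Sigma\preceq\hat\Sigma\preceq\frac{1+\epsilon}{(1-\delta)^2}\,\Sigma.$$

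Neither normality nor independence is required.

The second bound says that $\det\hat\Sigma$ never exceeds the usual unbiased estimator of the generalized variance. Equivalently, twice the Gaussian loglikelihood ratio of $S/n$ against $\hat\Sigma$, which is $-n\sum_j\log(u_j/n)$, is at most $n\log\{n^p(n-p)!/n!\}$. By Jensen's inequality this is less than the mean, under normality, of the same statistic evaluated at $\Sigma$. In this sense Stein's estimator fits every sample better than the true covariance matrix fits an average one.

## 4. RESOLUTION AND SENSITIVITY OF THE ISOTONIZED ESTIMATOR

Whether two eigenvalues are pooled depends in general on the whole spectrum. There is, however, a separation below which the other eigenvalues are irrelevant.

**PROPOSITION 1.** *Let $n\ge p>1$, $l\in\mathscr D_p$ and $1\le k<p$. If*

$$\log(l_k/l_{k+1})\le\pi\{(n+\tfrac12)(p+\tfrac12)\}^{-1/2},$$

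*then $\hat\varphi_k=\hat\varphi_{k+1}$. As $p\to\infty$, uniformly in $n\ge p$, the largest threshold valid for all $l$ and $k$ is $1+O(p^{-2})$ times this one.*

The bound is accurate in low dimensions too. For $p=2$ and $n=20$ it equals 0·439, and the exact threshold is 0·455.

The derivatives of the estimator involve all pairs of eigenvalues that lie in different blocks. For distinct eigenvalues and $j$ in a block $B$, define

$$w_{ij}=\frac{l_il_j}{(l_i-l_j)^2},\qquad W_j=\sum_{i\notin B}w_{ij},\qquad e_{ij}=l_il_j\,\frac{1/\hat\varphi_i-1/\hat\varphi_j}{l_j-l_i},\qquad e_j=\sum_{i\ne j}e_{ij}.$$

Since the estimates are ordered, $e_{ij}\ge0$. The next lemma bounds $W_j$ in terms of the single divisor $u_j$, whatever the pattern of pooling. Let

$$Q(u)=4(p-1)u+1-(u-a)^2=-u^2+2(n+p-2)u-(a^2-1).$$

**LEMMA 3.** *For $n\ge p>1$ and distinct eigenvalues, $12W_j+4e_j\le Q(u_j)$ for every $j$, with equality if nothing is pooled.*

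It follows that isotonization turns a formula with poles into a globally Lipschitz map on the logarithmic scale.

**PROPOSITION 2.** *For $n>p>1$ and all $l,l'\in\mathscr D_p$,*

$$\max_j\left|\log\frac{\hat\varphi_j(l)}{\hat\varphi_j(l')}\right|\le\frac{4p+1}3\,\max_j\left|\log\frac{l_j}{l_j'}\right|.$$

*As $p\to\infty$, uniformly in $n>p$, the best possible constant is at least $(4p-1)/3-O(1/p)$.*

The lower bound arises at spectra near $\xi$. Thus the worst amplification of a perturbation is about $4p/3$, however large $n$ may be.

## 5. THE MAXIMUM OF THE UNBIASED ESTIMATOR OF RISK

### 5·1. *The case of $p=2$*

Under the entropy loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p$, Stein's unbiased estimator of risk is

$$F(l)=\sum_{j=1}^p\left(\alpha_j\psi_j+2l_j\frac{\partial\psi_j}{\partial l_j}-\log\psi_j\right)-c_{p,n},$$

where $\psi_j=\hat\varphi_j/l_j$ and $c_{p,n}=p+\sum_jE(\log\chi^2_{n-j+1})$. We consider distinct eigenvalues and, like Rajaratnam & Vincenzi (2016), differentiate (1) with the blocks held fixed. For the maximum likelihood estimator the corresponding quantity is the constant $K^{\mathrm{ml}}_{p,n}=p(1+\log n)-c_{p,n}$.

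For $p=2$, those authors showed that $F$ increases with $l_2/l_1$ until the algorithm is invoked. Beyond that point $F<K^{\mathrm{ml}}_{2,n}$, as (A9) below shows. Hence, for every $n\ge2$, the maximum occurs at $\xi$, where

$$F(\xi)-K^{\mathrm{ml}}_{2,n}=\frac{2(n+1)}{n(n-1)}+\log\left(1-\frac1n\right).$$

### 5·2. *The case of arbitrary $p$*

For $p>2$ the unbiased estimator of risk of the raw estimator is in general neither monotone nor convex in the eigenvalue ratios (Rajaratnam & Vincenzi, 2016), and $F$ has $2^{p-1}$ forms. Lemma 3 bounds all of these forms by one function of the divisors, to which Theorem 2 applies. Define

$$M_{p,n}=\frac{p(p-1)(n-p+3)}{(n-p+1)(n-p+2)}+\log\frac{n!}{(n-p)!\,n^p}.$$

**THEOREM 3.** *For all $n\ge p>1$, $F(\xi)-K^{\mathrm{ml}}_{p,n}=M_{p,n}$ and*

$$\frac{p(p-1)}{2(n-p+1)}\le M_{p,n}\le\sup_{l_1>\dots>l_p>0}\{F(l)-K^{\mathrm{ml}}_{p,n}\}\le\frac{2p(p-1)}{n-p+1}.$$

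*If $n\le p+1$ or $n\ge56p$, the supremum equals $M_{p,n}$ and is attained only at multiples of $\xi$.*

Spectra with strictly ordered raw estimates accumulate at $\xi$; see (A5). Therefore the unfavourable regime of Rajaratnam & Vincenzi (2016), their set $\Gamma_{p,n}$, has nonempty interior for all $n\ge p>1$.

Theorem 3 also measures the severity of that regime. For fixed $p$ and $n\to\infty$ we have $K^{\mathrm{ml}}_{p,n}\sim p(p+1)/(2n)$, so the maximum of $F/K^{\mathrm{ml}}_{p,n}$ tends to $2p/(p+1)$. For $n=p\to\infty$ we have $K^{\mathrm{ml}}_{p,p}\sim p$, and the maximum ratio is asymptotic to $3p/2$.

## 6. DISCUSSION

The isotonizing algorithm was introduced to restore signs and order, but it achieves more. It confines the divisors to the convex hull of the permutations of the Laguerre zeros, a finite-sample counterpart of the spectrum of pure noise. It also makes the estimator reproduce itself under whitening. These properties hold for every nonsingular sample and so survive any failure of the Gaussian model.

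Two questions remain. We expect $\xi$ to maximize $F$ for $p+2\le n<56p$ as well, but have proved this only for $p=2$. Our argument needs a certain function to be convex on $[\xi_p,\xi_1]$, and in that range it can fail to be so. Secondly, Proposition 1 gives one threshold for all $k$, and it would be interesting to know whether the exact threshold at a given $k$ is $\log(\xi_k/\xi_{k+1})$.

## APPENDIX

### *Proofs of Lemmas 1 and 2*

Since $A_k>0$ for $k\ge1$, the minorant is strictly increasing. Each pooling step deletes one point $(s_k,A_k)$, and the reciprocal of (1) is the slope between consecutive surviving points. Removing a sign violation deletes a point at least as high as a later one. Removing an order violation deletes a point above the chord joining its neighbours. In neither case is the point a vertex of the minorant. The algorithm thus ends with a convex polygon through all the vertices, which must be the minorant.

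Replacing $A_k$ by $\min(A_k,np)$ moves only points that remain above the chord joining the endpoints, so it does not alter the minorant. The truncated heights are locally Lipschitz on $\mathscr D_p$. In terms of these heights the $j$th slope is $\max_{k<j}\min_{m\ge j}(A_m-A_k)/(s_m-s_k)$. This proves Lemma 1.

The polynomial $P=L_p^{(a)}$ satisfies $zP''+(a+1-z)P'+pP=0$, and $P''(\xi_j)/P'(\xi_j)=2\sum_{i\ne j}(\xi_j-\xi_i)^{-1}$. Hence $\alpha_j(\xi)=\xi_j$. The product and the two sums can be read from the coefficients of $P$. The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2k+a+1$ $(0\le k<p)$ and off-diagonal entries $\{k(k+a)\}^{1/2}$ $(1\le k<p)$. Its $k$th Gershgorin interval lies between the two numbers $\frac12\sum_{m=k}^{k+1}(\sqrt{m+a}\pm\sqrt m)^2$, and these lie between $(\sqrt n\pm\sqrt p)^2$. This proves Lemma 2. □

### *Two summation formulae*

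For distinct eigenvalues let $r_j=\alpha_j-u_j=\rho_j-\rho_{j-1}$. For any block $B$ and numbers $g_j$,

$$\sum_{j\in B}r_jg_j=\sum_{k,\,k+1\in B}\rho_k(g_k-g_{k+1}).\tag{A1}$$

This is nonnegative if $g_j$ increases with $l_j$ on $B$.

Next suppose that $1\le k<p$, that $0>g_1>\dots>g_k$ and $g_{k+1}>\dots>g_p>0$, and that $D_k$ is the largest of $D_0,\dots,D_p$. With $g_0=g_{p+1}=0$,

$$\sum_{j=1}^pg_j(D_j-D_{j-1})=\sum_{m=0}^p(D_m-D_k)(g_m-g_{m+1})\le0,\tag{A2}$$

because $g_m>g_{m+1}$ for all $m\ne k$. Equality holds only if $D$ is constant.

### *Proof of Theorem 1*

The ordered eigenvalues of $GSG^{\mathrm T}$ are $v$. We show that

$$v_1+\dots+v_k\le A_k(v)\qquad(k=1,\dots,p-1),\tag{A3}$$

and that equality for any one $k$ forces $\hat\varphi_1(l)=\dots=\hat\varphi_p(l)$. Both sides equal $0$ at $k=0$ and $np$ at $k=p$. So (A3) implies that the minorant for $v$ is a line of slope 1, which is the theorem.

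If $v_k=v_{k+1}$ then $A_k(v)=\infty$. Otherwise $I=\{j:u_j\ge v_k\}$ has $k$ elements. It does not separate tied $l_j$, since these have equal divisors. Split $I$ into maximal runs $\{m+1,\dots,m'\}$. If $m>0$ then $u_m<u_{m+1}$, so $\hat\varphi_m>\hat\varphi_{m+1}$ and $\rho_m=0$. By (2), the sum of the $u_j$ over a run is therefore at most $A_{m'}(l)-A_m(l)$. Adding over runs gives

$$v_1+\dots+v_k\le k(a+k)+2\sum_{j\in I,\ i\notin I}\frac{l_j}{l_j-l_i}.$$

Indeed, for distinct eigenvalues both the sum of the increments $A_{m'}-A_m$ and the right-hand side equal $\sum_{j\in I}\alpha_j$, and their equality extends to ties by continuity.

Take $j\in I$ and $i\notin I$, so that $u_j>u_i$. If $l_j<l_i$, the corresponding term is negative. If $l_j>l_i$, then $\hat\varphi_j\ge\hat\varphi_i$, so $l_i/l_j\le u_i/u_j<1$. In either case

$$\frac{l_j}{l_j-l_i}\le\frac{u_j}{u_j-u_i},$$

with equality only if $\hat\varphi_i=\hat\varphi_j$. Summing proves (A3) and the claim about equality. □

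### *Proofs of Theorem 2 and Corollary 1*

Let $D_m=\sum_{j\le m}(v_j-\xi_j)$, so that $D_0=D_p=0$. Suppose that $D_k\ge0$ for some $1\le k<p$, and choose such a $k$ at which $D$ is largest. Then $v_k\ge\xi_k>\xi_{k+1}\ge v_{k+1}$. Along the segment $\zeta=\xi+\theta(v-\xi)$, $0\le\theta\le1$, the function $A_k$ is smooth, with partial derivatives

$$g_j=-2\sum_{i>k}\frac{\zeta_i}{(\zeta_j-\zeta_i)^2}\quad(j\le k),\qquad g_i=2\sum_{j\le k}\frac{\zeta_j}{(\zeta_j-\zeta_i)^2}\quad(i>k).$$

For $\theta<1$ these satisfy the hypotheses of (A2). Hence $A_k(v)\le A_k(\xi)$, strictly unless $v=\xi$. Since $A_k(\xi)=\xi_1+\dots+\xi_k$, (A3) yields

$$0\le D_k\le A_k(v)-A_k(\xi)\le0.$$

Thus $v=\xi$ and (A3) is an equality. All the $\hat\varphi_j$ are then equal, so $l$ is a multiple of $\xi$. Conversely, $v=\xi$ at multiples of $\xi$, by Lemma 2.

The statement on convex functions is the standard consequence of majorization (Marshall et al., 2011, Ch. 3). The corollary follows on taking $k=1$, $k=p-1$, $h(u)=-\log u$ and $h(u)=1/u$. Each constant is attained at $l=\xi$. □

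### *Proof of Proposition 1*

By continuity we may assume that the eigenvalues are distinct. Let $P(z)=\prod_j(z-l_j)$. The polynomial $zP''+(a+1-z)P'+pP$ has degree less than $p$ and equals $(\alpha_j-l_j)P'(l_j)$ at $l_j$, so it is $P(z)\sum_j(\alpha_j-l_j)/(z-l_j)$. Put $z=\exp y$ and $\Phi(y)=z^{a/2}\exp(-z/2)P(z)$. Differentiating twice in $y$ gives

$$\Phi''+q\Phi=z\Phi\sum_j\frac{\alpha_j-l_j}{z-l_j},\qquad q=q_0-\tfrac14(z-n-p-1)^2,\tag{A4}$$

where $q_0=(n+\frac12)(p+\frac12)$.

Suppose that $\hat\varphi_k>\hat\varphi_{k+1}$, and rescale $l$ so that $\hat\varphi_k=1$. The line of slope 1 through $(s_k,A_k)$ supports the minorant, so $D_m=s_m-A_m$ is largest at $m=k$. For $l_{k+1}<z<l_k$, (A2) with $g_j=1/(z-l_j)$ shows that the sum in (A4) is nonnegative. Multiply (A4) by $\Phi$ and integrate between its zeros $\log l_{k+1}$ and $\log l_k$. This gives

$$\int(\Phi')^2\le\int q\Phi^2<q_0\int\Phi^2.$$

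Wirtinger's inequality now implies that $\log(l_k/l_{k+1})>\pi q_0^{-1/2}$.

For sharpness, take $l_j=\xi_j-\theta$ with $0<\theta<\xi_p$. Lemma 2 gives

$$\frac{\alpha_j(l)}{l_j}=1+\frac{(a+1)\theta}{\xi_j(\xi_j-\theta)},\tag{A5}$$

so the raw estimates are positive and strictly ordered. Letting $\theta\to0$ shows that no valid threshold exceeds $\min_k\log(\xi_k/\xi_{k+1})$. At $l=\xi$ the right-hand side of (A4) vanishes. On the interval $|y-\log(n+p+1)|\le2\pi q_0^{-1/2}$ we have $q\ge q_0\{1-O(p^{-2})\}$. By Sturm's comparison theorem, for large $p$ this interval contains two consecutive zeros of $\Phi$ at most $\pi q_0^{-1/2}\{1+O(p^{-2})\}$ apart. □

### *Proof of Lemma 3*

Let $I$ be a set of $m$ indices, and put $\gamma_i=\sum_{k\in I\setminus\{i\}}t_{ik}$ for $i\in I$. For $z>0$ different from these $l_i$, put $\tau_i=(z+l_i)/(z-l_i)$. Direct calculation gives $t_{ik}(\tau_i-\tau_k)=\tau_i\tau_k-1$, and summing over pairs yields

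$$2\sum_{i\in I}\gamma_i\tau_i=\Big(\sum_{i\in I}\tau_i\Big)^2-\sum_{i\in I}\tau_i^2-m(m-1).\tag{A6}$$

For $j\in I$, apply this to $I\setminus\{j\}$ with $z=l_j$ and use $t_{ji}^2=1+4w_{ij}$. With the $\gamma_i$ still referring to $I$, the result is

$$2\sum_{i\in I\setminus\{j\}}\gamma_it_{ji}=\gamma_j^2-12\sum_{i\in I\setminus\{j\}}w_{ij}-(m^2-1).\tag{A7}$$

The definition of $e_{ij}$ can be written as $2e_{ij}=u_i+u_j-(u_j-u_i)t_{ji}$. Sum this over $i\ne j$, and use (A7) for the full index set, for which $\gamma_i=u_i-n+r_i$. We obtain

$$4e_j+12\sum_{i\ne j}w_{ij}=Q(u_j)+r_j^2-2\sum_{i\ne j}r_it_{ji}.$$

If nothing is pooled then $r=0$, and this is the asserted equality.

In general let $B$ be the block containing $j$, and let $b$ be its size. On every other block $t_{ji}$ increases with $l_i$, so by (A1) those blocks contribute nonnegatively to $\sum_ir_it_{ji}$. If $b=1$ then $r_j=0$ and the proof is complete.

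Suppose that $b\ge2$. Take $I=B$ and, for $i\in B$, define

$$\chi_i=\gamma_i-r_i=u_i-n-\sum_{k\notin B}t_{ik}.$$

These numbers sum to zero and increase with $l_i$. Substituting $r_i=\gamma_i-\chi_i$ and applying (A7) to $B$ gives

$$4e_j+12W_j\le Q(u_j)+\chi_j^2+b^2-1-N,\qquad N=2\sum_{i\in B\setminus\{j\}}(\chi_j-\chi_i)t_{ji}.$$

Each term of $N$ is nonnegative, and it suffices to show that $N\ge\chi_j^2+b^2$.

First let $|\chi_j|\le b$, and put $\eta_i=\chi_i+b$. On $B$,

$$\frac{\eta_i}{l_i}=\frac1{\hat\varphi_j}-\frac a{l_i}-2\sum_{k\notin B}\frac1{l_i-l_k}$$

is nondecreasing in $l_i$. This implies that $(\eta_j-\eta_i)t_{ji}\ge\eta_i+\eta_j$. Since $\sum_{i\in B}\eta_i=b^2$ and $\eta_j\ge0$,

$$N\ge2\{b^2+(b-2)\eta_j\}\ge2b^2\ge\chi_j^2+b^2.$$

Now let $|\chi_j|>b$. Choose $z>0$ with $\sum_{i\in B}\tau_i=\chi_j$, lying above all the eigenvalues in $B$ if $\chi_j>b$ and below them if $\chi_j<-b$. For $i\ne j$ we have $(\chi_j-\chi_i)t_{ji}\ge(\chi_j-\chi_i)\tau_i$. Indeed, if $l_i$ lies between $l_j$ and $z$ the right-hand side is nonpositive, and otherwise $\tau_i$ has the sign of $t_{ji}$ and a smaller modulus. As $\tau_i$ increases with $l_i$ on $B$, (A1) gives $\sum_B\chi_i\tau_i\le\sum_B\gamma_i\tau_i$. Using (A6) and $\tau_i^2\ge1$, we conclude that

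$$N\ge2\chi_j^2-2\sum_{i\in B}\gamma_i\tau_i\ge\chi_j^2+b^2.\qquad\square$$

### *Proof of Proposition 2*

Write $y_i=\log l_i$ and $U_j=\sum_{i\in B}u_i$, where $B$ is the block containing $j$. Since $\partial t_{ki}/\partial y_k=-2w_{ik}=-\partial t_{ki}/\partial y_i$, differentiating (1) gives

$$\mathrm d\log\hat\varphi_j=\frac1{U_j}\Big\{\sum_{k\in B}u_k\,\mathrm dy_k+2\sum_{k\in B,\ i\notin B}w_{ik}(\mathrm dy_k-\mathrm dy_i)\Big\}.\tag{A8}$$

The absolute values of the coefficients sum to $1+4\sum_{k\in B}W_k/U_j$. For $a\ge1$,

$$(4p-2)u-Q(u)=(u-a+1)^2+2(a-1)\ge0,$$

so by Lemma 3 that sum is at most $(4p+1)/3$.

Join two spectra with distinct entries by a segment in $y$. Along it $\log\hat\varphi_j$ is absolutely continuous, by Lemma 1. There are finitely many block structures, so its derivative is given by (A8) almost everywhere. Integrating proves the inequality, which extends to ties by continuity.

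Near the spectra in (A5) nothing is pooled. Letting $\theta\to0$ and using the equality in Lemma 3, we see that the best constant is at least $1+\max_jQ(\xi_j)/(3\xi_j)$. For large $p$, the function $q$ in (A4) exceeds $ap/2$ on the interval $|y-\log a|\le\pi(ap)^{-1/2}$. By Sturm's theorem this interval contains some $\log\xi_j$. For that zero $(\xi_j-a)^2/\xi_j=O(1/p)$, and therefore $Q(\xi_j)/\xi_j\ge4(p-1)-O(1/p)$. □

### *Proof of Theorem 3*

Substituting $\psi_j=1/u_j$ and (A8) into the definition of $F$ gives

$$F(l)-K^{\mathrm{ml}}_{p,n}=\sum_j\log\frac{u_j}n+\sum_j\frac{r_j}{u_j}+\sum_j\frac2{u_j}\left(\frac{u_j+2W_j}{U_j}-1\right).\tag{A9}$$

The first sum is nonpositive by (2) and concavity, and the second is nonpositive by (A1). Define

$$h(u)=\log\frac un+\frac{Q(u)}{3u^2}.$$

At $l=\xi$ nothing is pooled and $e_j=0$, so $12W_j=Q(\xi_j)$ and (A9) equals $\sum_jh(\xi_j)$. By Lemma 2 this is $M_{p,n}$. Since $Q$ is concave and $Q(\xi_j)>0$, we also have $Q>0$ on $[\xi_p,\xi_1]$. The lower bound on $M_{p,n}$ follows from

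$$-\log\frac{n!}{a!\,n^p}\le\sum_{k=1}^{p-1}\frac k{n-k}\le\frac{p(p-1)}{2(a+1)}.$$

For general $l$ we have $U_j\ge u_j$, so the last sum in (A9) is at most $\sum_j4W_j/u_j^2$. Apply Lemma 3, the inequality $u_i^{-2}+u_j^{-2}\ge2/(u_iu_j)$, and (A1). This yields

$$F(l)-K^{\mathrm{ml}}_{p,n}\le\sum_jh(u_j)-Y,\qquad Y=2\sum_{i<j}\frac{e_{ij}}{u_iu_j}+\sum_{k<p}\frac{\rho_k(u_k-u_{k+1})}{u_ku_{k+1}}.\tag{A10}$$

Every term of $Y$ is nonnegative, because $\rho_k>0$ implies $u_k>u_{k+1}$.

We saw above that $Q(u)\le(4p-2)u$ if $a\ge1$. If $a=0$ then $u_j\ge\xi_p\ge1/p$, so $Q(u_j)\le(5p-4)u_j$. In both cases $Q(u_j)\le6(p-1)u_j$. Corollary 1 now gives

$$F(l)-K^{\mathrm{ml}}_{p,n}\le2(p-1)\sum_j\frac1{u_j}\le\frac{2p(p-1)}{a+1}.$$

To find the exact maximum we evaluate $Y$. For any numbers $g_j$,

$$\sum_j(\alpha_j-n)g_j=\sum_{i<j}(g_j-g_i)t_{ji}.$$

Take $g_j=1/u_j$ and then $g_j=u_j$, and use (A1) together with $(u_j-u_i)t_{ji}=u_i+u_j-2e_{ij}$. We obtain

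$$Y=p-(a+1)\sum_j\frac1{u_j},\qquad2\sum_{i<j}e_{ij}+\sum_{k<p}\rho_k(u_k-u_{k+1})=np(n+p-1)-\sum_ju_j^2.$$

Both expressions vanish at $l=\xi$, and the second is at most $\xi_1^2Y$ because every $u_j\le\xi_1$. Hence $Y\ge\sum_j\{h_0(\xi_j)-h_0(u_j)\}$ for each of the choices $h_0(u)=(a+1)/u$ and $h_0(u)=u^2/\xi_1^2$. With $f=h+h_0$, (A10) becomes

$$F(l)-K^{\mathrm{ml}}_{p,n}\le M_{p,n}+\sum_jf(u_j)-\sum_jf(\xi_j).$$

By Theorem 2, it remains to show that one of the two choices makes $f$ strictly convex on $[\xi_p,\xi_1]$.

If $n\ge56p$, take $h_0(u)=(a+1)/u$. Then

$$3u^4f''(u)=6Q(u)+u(3u-2n-14p+22).$$

This is positive, since $3u\ge3(\sqrt n-\sqrt p)^2\ge2n+14p$. The last inequality is equivalent to $n-6(np)^{1/2}-11p\ge0$, which holds for $n\ge56p$.

If $a\le1$, take $h_0(u)=u^2/\xi_1^2$ and put $x=u/\xi_1$. We have $a^2-1\le0$ and $n+p-2\ge(n+p)/2\ge\xi_1/4$. By the arithmetic-geometric mean inequality,

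$$u^2f''(u)\ge-1+\frac1{3x}+2x^2\ge-1+\frac3{18^{1/3}}>0.\qquad\square$$
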